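# The Limits of Planning through Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a world model plan by similarity alone? Spectral alignment lets a designer prescribe the similarity between states, but that similarity is symmetric while dynamics are directed. We determine what the best choice can achieve in finite deterministic environments where the agent can wait and all $n$ states communicate. The planner has exact $H$-step lookahead and must succeed for every start and goal.

Some symmetric similarity succeeds if and only if repeatedly merging groups of states that are linked in both directions within $H$ steps leaves a single group. A symmetrized Bellman recursion then produces such a similarity, and a fully specified, untruncated teacher makes every global minimizer of the spectral loss succeed. The usual round-trip distance can need horizon $n-1$ where horizon $1$ is possible.

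We then find the price in dimension. At the smallest feasible horizon, the hyperbolic plane always suffices, whereas cosine similarity needs $\Theta(n)$ dimensions in the worst case. If that horizon is multiplied by $\kappa\in[\log^2n,\,n]$, the worst-case dimension $d$ satisfies $\log d\cdot\log\kappa=\log n$ up to constants and powers of $\log\log\kappa$. In particular, no training objective can always make both quantities polylogarithmic for cosine or Euclidean planning.

## 1 Introduction

A latent world model is commonly used for control by predicting a few steps ahead and choosing the outcome most similar to the goal. SpecWM (Molin et al., 2026) turns this similarity into a design choice: an encoder is trained to reproduce a teacher kernel. Its authors find that the teacher matters for planning and that probing accuracy does not explain the gains. They leave open what enables effective planning and which kernels to use.

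The framework makes it possible to ask about the *best possible* kernel. Two constraints apply to every choice. A Gram matrix is symmetric, and it is positive semidefinite with rank at most the embedding dimension. Molin et al. meet the first constraint by adding the two one-way distances between states. They meet the second, for fully specified teachers, by discarding negative and small eigenvalues.

We determine what each constraint costs. Symmetry imposes a minimum horizon, which has an exact combinatorial description. Positive semidefiniteness imposes a separate cost in dimension, which disappears if one negative eigenvalue is allowed.

For the environments and exact planner of Section 3, we prove the following.

1. **The critical horizon.** We characterize the horizons at which any symmetric similarity can plan, and construct a teacher that attains the smallest one (Theorem 1).
2. **A dimension barrier.** A one-way corridor of length $\ell$ forces $\Omega(\ell)$ Euclidean dimensions at horizon one, and polynomially many at every fixed horizon (Theorem 4).
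3. **A dimension–horizon law.** For horizons between $\log^2n$ and $n$ times the critical one, we match this bound in the worst case, up to iterated logarithms in the exponent (Corollary 7).

The main technical ingredient is a bound on the number of closest pairs in a high-dimensional point set (Theorem 5).

## 2 Related Work

**Planning with latent distances** is used by LeWorldModel (Maes et al., 2026) and SpecWM. A symmetric distance cannot equal an asymmetric reaching time (Li et al., 2026; Sommer & Schilling, 2026), which motivates quasimetric costs (Wang et al., 2023). This observation does not decide whether planning succeeds, since a planner only needs an improving move. Wu et al. (2026) also distinguish metric fidelity from ordering, and give a local criterion at junctions. We ask about all goals simultaneously and optimize over all symmetric costs.

**Greedy embeddings** (Papadimitriou & Ratajczak, 2005) are the undirected, one-step case of our problem. Every connected undirected graph has one in the hyperbolic plane (Kleinberg, 2007) and in $O(\log n)$ Euclidean dimensions (Maymounkov, 2006). Linear dimension lower bounds are known when routes must be shortest (Caragiannis & Kalaitzis, 2012) or all distances must be ordered correctly (Bilu & Linial, 2005). We extend Kleinberg's theorem to every strongly connected directed graph for which any symmetric cost works, and show that Maymounkov's does not extend. Our lower bounds allow routes of any length. We know of no earlier characterization for directed graphs.

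**Contact graphs** record the closest pairs of a point set. Complete bipartite contact graphs need linear dimension (Frankl & Maehara, 1988). Karthik & Manurangsi (2019) use Reed–Solomon codes to realize dense ones in much smaller dimension. Our upper bound uses their construction, and Theorem 5 shows that its density is nearly optimal. The proof of Theorem 5 borrows moment tensors from Sidelnikov (1974). It also uses the removal of dense balls, as in Andoni & Razenshteyn (2015), with an extremal choice like that of spread families (Alweiss et al., 2021).

## 3 Preliminaries

**Environments.** An environment has a set $\mathcal S$ of $n\ge2$ states and deterministic actions, one of which leaves the state unchanged. Except in Proposition 2, every state is reachable from every other. We write $x\Rightarrow y$ if $y$ is reachable from $x$ in at most $H$ steps. Logarithms are natural unless marked otherwise.

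**Planning.** Given a cost $c$ and a goal $g$, the planner at $x$ minimizes $c(y,g)$ over $x\Rightarrow y$, moves to a minimizer, and repeats. This is the planner of SpecWM with exact prediction, exact search and full execution of each plan. We say that $c$ *plans at horizon $H$* if

$$
\text{for all }x\ne g\text{ there is }y\text{ with }x\Rightarrow y\text{ and }c(y,g)<c(x,g).\tag{1}
$$

Condition (1) is equivalent to reaching every goal from every start under every tie-breaking rule. If it holds, the cost decreases until the goal is reached. If it fails at $x$, waiting forever is optimal.

An encoder $f:\mathcal S\to\mathbb R^d$ plans if $\|f(x)-f(g)\|$ does. Such an encoder is necessarily injective. Cosine planning is the special case of unit-norm encoders.

**Spectral alignment.** A fully specified teacher is a symmetric $n\times n$ matrix $K$. SpecWM double centers it, raises its positive eigenvalues to a power $\alpha$, drops the others, and rescales to obtain a target $K^\alpha$. We take $\alpha\in(0,1]$ and keep all positive eigenvalues.

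We use Theorem 1 of Molin et al. (2026): if $K^\alpha$ has positive diagonal and rank at most $d$, then the spectral loss attains zero, and every minimizing embedding table has cosines

$$
K^\alpha_{xy}\big/\sqrt{K^\alpha_{xx}K^\alpha_{yy}}.\tag{2}
$$

## 4 Method

**Merging states.** Call disjoint sets $A,B\subset\mathcal S$ *linked* if $a\Rightarrow b'$ and $b\Rightarrow a'$ for some $a,a'\in A$ and $b,b'\in B$. The two transitions may have different endpoints. Start with the partition into singletons, and merge linked parts for as long as possible.

**Symmetrizing the recursion.** The *rendezvous distance* $R$ is obtained by iterating

$$
R(g,g)=0,\qquad R(x,g)=1+\max\Big\{\min_{x\Rightarrow y}R(y,g),\ \min_{g\Rightarrow y}R(x,y)\Big\}\quad(x\ne g)\tag{3}
$$

from the value $+\infty$ off the diagonal. It counts the rounds needed to bring two tokens together when an adversary chooses which token moves. It is a controlled counterpart of the token game of Coppersmith et al. (1993). The round-trip distance symmetrizes the solution of Bellman's equation, whereas (3) symmetrizes the equation itself.

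**Building a teacher.** Given a symmetric cost $c$, take a slightly perturbed regular simplex with squared edge lengths $1+\varepsilon c(x,y)$. Let $h_x$ be the unit vectors from its circumcenter to its vertices. Let $\lambda_x>0$ be the barycentric coordinates of that center. Set

$$
G_{xy}=\lambda_x\lambda_y\langle h_x,h_y\rangle,\qquad K=G^{1/\alpha}.\tag{4}
$$

The weights compensate for centering, and the matrix power compensates for tempering.

## 5 Theoretical Analysis

Proofs not given here are in Appendix A.

### 5.1 Symmetry determines a critical horizon

**Theorem 1 (Critical horizon).** *For every environment and horizon $H$, the following are equivalent.*

- (a) *Some symmetric cost plans.*
- (b) *Every partition of $\mathcal S$ into at least two parts contains two linked parts.*
- (c) *Merging, in any order, ends with one part.*
- (d) *The metric of some positively weighted tree on $\mathcal S$ plans.*
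- (e) *Hyperbolic distance plans for some map from $\mathcal S$ to the hyperbolic plane.*
- (f) *The rendezvous distance is finite.*
- (g) *For some fully specified teacher, every global minimizer of the untruncated spectral loss in dimension $d\ge n-1$ plans by cosine similarity.*

*In this case $R$ plans, and (4) with $c=R$ is a teacher as in (g).*

We call the least such horizon $H^\star$. It is computable in polynomial time from the transition graph. Below $H^\star$, merging returns a partition that certifies the failure of every symmetric cost.

For example, a directed cycle has $H^\star=\lceil n/2\rceil$. Below this value no two states are linked, and at this value the mutual links connect the cycle. Transitions that can *never* be undone, in contrast, add nothing to the required horizon.

**Proposition 2 (Dead ends).** *Drop the assumption that states communicate. Some symmetric cost takes the planner from every start to every reachable goal, under every tie-breaking rule, if and only if each strongly connected component satisfies (b).*

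### 5.2 Round trips can hide the route

The *ladder* has rungs $p_0,\dots,p_\ell$ and slide states $x_1,\dots,x_\ell$, with $x_0=p_0$. The agent can wait, move between adjacent rungs, step from $p_i$ to $x_i$, or slide from $x_i$ to $x_{i-1}$. There are $n=2\ell+1$ states and at most four actions per state.

**Proposition 3 (Round-trip failure).** *The ladder has $H^\star=1$. The sum of the two shortest-path distances does not plan on it at any horizon below $n-1$.*

*Proof.* At horizon one the rungs merge, and then absorb $x_1,x_2,\dots$ in order. The shortest round trip between $x_\ell$ and any other state climbs the whole ladder and descends the whole slide, so it has length $n$. Only the goal $x_\ell$ itself therefore improves on $x_{\ell-1}$, and reaching it takes $n-1$ steps. ∎

### 5.3 Euclidean geometry requires many dimensions

A *corridor of length $\ell$* consists of distinct states $x_0,\dots,x_\ell$ such that, for $i\ge1$, every action at $x_i$ leads to $x_i$ or $x_{i-1}$. The slide is an example.

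**Theorem 4 (Dimension lower bound).** *Suppose an environment contains a corridor of length $\ell$, and $f:\mathcal S\to\mathbb R^d$ plans at horizon $H$.*

1. *If $H=1$, then $d\ge\ell/111$.*
2. *For every $H$, with an absolute constant $C$,*
$$
\log\ell\le C\,\log(2d)\,\log(2H)\,\big(\log\log(16H)\big)^2.
$$

The theorem assumes nothing about the training loss or the encoder's smoothness. A linear probe needs only one coordinate to read off position along a corridor. Planning along it by distance needs polynomially many at any fixed horizon.

For the second part, cut the corridor into blocks of $H$ states. Planning forces a long run of blocks to be almost equidistant. A fraction $H^{-2}$ of all pairs of points then nearly attains the minimum distance between blocks. The next theorem limits how often this can happen.

**Theorem 5 (Few closest pairs).** *There are absolute constants $c_0,k_0>0$ with the following property. Let $k\ge k_0$ be a power of two and let $N\ge(20d)^{4k}$. Partition a finite subset of $\mathbb R^d$ into $N$ blocks of equal size, with points in different blocks at distance at least $1$. Then independent uniform points $x,y$ of the set satisfy*

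$$
\Pr\big(\|x-y\|^2\le1+1/N\big)\le\exp(-c_0k/\log^2k).
$$

Here $k$ can be taken of order $\log N/\log(2d)$. With singleton blocks, the Reed–Solomon construction attains probability $\exp(-O(k\log k))$ in its parameter range.

### 5.4 Lookahead substitutes for dimension

In hyperboloid coordinates, the similarity in Theorem 1(e) is $\zeta_x^\top J\zeta_g$, where $\zeta_x\in\mathbb R^3$ and $J=\operatorname{diag}(-1,1,1)$. One negative sign thus removes the dimension barrier. A longer horizon lets an ordinary inner product simulate that sign.

**Theorem 6 (Compression by lookahead).** *For every environment and every positive integer $t$ with $t^t\le n$, some unit-norm encoder of dimension at most $16n^{4/t}+5$ plans at horizon $\lceil6t^t\log n\rceil H^\star$.*

Let $d(n,\kappa)$ be the least dimension in which every environment with at most $n$ states has a unit-norm encoder that plans at horizon $\kappa H^\star$. Here $\kappa$ is a positive integer.

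**Corollary 7 (Dimension–horizon law).** *We have $d(n,1)=\Theta(n)$. For large $n$ and $\log^2n\le\kappa\le n$,*

$$
\Omega\!\left(\frac{\log n}{\log\kappa\,(\log\log\kappa)^2}\right)\le\log d(n,\kappa)\le O\!\left(\frac{\log n\,\log\log\kappa}{\log\kappa}\right).
$$

*Moreover, $\min_{\kappa\ge1}\kappa\,d(n,\kappa)=\exp\big((\log n)^{1/2+o(1)}\big)$.*

*Proof.* The lower bounds follow from Theorem 4 on the ladder, where $H^\star=1$. The simplex in (4) gives $d(n,1)\le n-1$. For the displayed upper bound, apply Theorem 6 with the largest $t$ satisfying $7t^t\log n\le\kappa$. This $t$ has order $\log\kappa/\log\log\kappa$. Smaller environments are covered because the proof of Theorem 6 only uses $n$ as an upper bound on the number of states. Taking $\kappa=\lceil\exp\sqrt{\log n}\,\rceil$ gives the last upper bound. ∎

## 6 Conclusion

For exact planning in the environments studied here, the transition graph fixes the shortest horizon that any kernel can use, and a symmetrized Bellman recursion attains it. Realizing a successful kernel by cosines has a further cost, which hyperbolic geometry avoids.

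The results concern representability and success on all start–goal pairs. They do not guarantee short routes or convergence of training, and our teacher uses the transition graph. The hyperbolic construction may need high numerical precision (see Sala et al., 2018). The constants in Theorems 4(2) and 5 are too large for numerical predictions. The iterated-logarithm gap in Corollary 7 remains open, as does the exact exponent at fixed $\kappa\ge2$.

### AI use statement

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

### Reproducibility statement

There are no experiments. Beyond textbook facts, the proofs use only (2) and Sarkar's theorem, stated in Appendix A.1.

## A Full Proofs

### A.1 Proof of Theorem 1

**(a) implies (b).** Among pairs in different parts, choose $x\in A$ and $g\in B$ minimizing $c(x,g)$. By (1), some $y$ with $x\Rightarrow y$ has $c(y,g)<c(x,g)$. Minimality forces $y\in B$. By symmetry, $g\Rightarrow y'$ for some $y'\in A$. Thus $A$ and $B$ are linked.

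**(b) implies (c).** Merging cannot stop while two or more parts remain.

**(c) implies (d).** We maintain a weighted tree on each part whose metric satisfies (1) within that part, with the improving state also in the part. Suppose we merge $A$ and $B$ using $a\Rightarrow b'$ and $b\Rightarrow a'$. Join their trees by an edge between $a$ and $b$, of length

$$
w=1+\max\{D_A(a,a'),D_B(b,b')\}.
$$

This edge need not be a transition. Distances within each part are unchanged. For $x\in A$ and $g\in B$,

$$
D(x,g)=D_A(x,a)+w+D_B(b,g).
$$

If $x\ne a$, a move that improves toward $a$ also improves toward $g$. If $x=a$, move to $b'$, for which

$$
D(b',g)\le D_B(b',b)+D_B(b,g)<D(a,g).
$$

The case $x\in B$, $g\in A$ is symmetric.

**(d) implies (e).** Sarkar (2011) proves that, for every $\varepsilon>0$, every finite positively weighted tree can be rescaled and embedded in the hyperbolic plane with distortion at most $1+\varepsilon$. For small $\varepsilon$, the finitely many strict inequalities in (1) survive.

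Both (e) and (g) imply (a).

**(a) is equivalent to (f).** Iteration (3) is nonincreasing and symmetric. Its values are nonnegative integers or $+\infty$, so it stabilizes. If $R$ is finite, (3) implies (1). Conversely, suppose $c$ plans but $R$ is somewhere infinite. Choose a pair with $R(x,g)=\infty$ minimizing $c(x,g)$. Either token has a move that lowers $c$, and hence leads to a pair with finite $R$. This contradicts (3).

**(a) implies (g).** For small $\varepsilon>0$ the simplex of Section 4 exists in $\mathbb R^{n-1}$, since its edge Gram matrix at a vertex is positive definite at $\varepsilon=0$. Its circumcenter stays in its interior by continuity.

For $x\ne y$, the cosine $\langle h_x,h_y\rangle$ is a strictly decreasing affine function of $c(x,y)$ and is less than $1$. Hence $h$ plans.

Since $\sum_x\lambda_xh_x=0$, we have $G\mathbf1=0$ and $K\mathbf1=0$. Centering therefore leaves $K$ unchanged, and the target is a positive multiple of $G$. It has rank $n-1$ and positive diagonal. By (2), every global minimizer has the same cosines as $h$. ∎

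### A.2 Proof of Proposition 2

A successful planner never leaves a component containing its goal. Thus (1) holds within each component, which gives necessity.

For sufficiency, order the components $C_1,\dots,C_r$ so that transitions never decrease the index. Give each component a symmetric planning cost $c_j$ with values in $[0,1)$, and use the cost $nj+c_j$ within $C_j$.

For $x\in C_i$ and $g\in C_j$ with $i<j$, define $c(x,g)=c(g,x)$ as follows. If $g$ is reachable from $x$, it is $nj$ plus the shortest-path distance. Otherwise it is $n(r+1)$.

For a goal $g\in C_j$, the states that can reach $g$ are exactly those with cost below $n(j+1)$. Each of them other than $g$ has an improving move, either along a shortest path or within $C_j$. The planner therefore remains among these states and reaches $g$. ∎

### A.3 Proof of Theorem 4

We identify states with their embeddings. The second part uses Theorem 5, which is proved independently in Appendix A.4.

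**Lemma 4.1.** *If a Gram matrix $G$ is entrywise at most a symmetric nonnegative matrix with row sums at most $b$, then $\|G\|_{\rm op}\le2b$.*

*In particular, suppose nonzero vectors satisfy $\|y_{i+1}\|\ge2\|y_i\|$ and $\langle y_i,y_j\rangle\le\|y_i\|^2/2$ for $i<j$. Then their normalized Gram matrix has operator norm at most $4$. There are at most $4d$ such vectors in $\mathbb R^d$.*

*Proof.* Split $w$ into its positive and negative parts. Then

$$
w^\top Gw\le2w_+^\top Gw_++2w_-^\top Gw_-\le2b\|w\|^2.
$$

In the special case, the off-diagonal entries are at most $2^{-|i-j|-1}$, so we may take $b=2$. The count follows by comparing trace and rank. ∎

**Proof of part 1.** Translate so that $x_0=0$. Write $r_i=\|x_i\|$ and $u_i=x_i/r_i$ for $i\ge1$. Condition (1) gives

$$
\|x_j-x_{i-1}\|<\|x_j-x_i\|\qquad(i\ge1,\ i\ne j).
$$

Taking $j=0$ shows that $r_i$ increases. For $i<j$, iterating gives $\|x_j-x_i\|\ge r_j$. Consequently,

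$$
\langle x_i,x_j\rangle\le r_i^2/2,\qquad\|x_j-x_{j-1}\|\ge r_j.
$$

For $1\le i<j$, define

$$
e_{ji}=\|x_j-x_i\|^2-\|x_j-x_{i-1}\|^2>0,\qquad E_{ji}=\frac{e_{ji}}{2r_jr_i}.
$$

Fix $j\ge2$. Put $i_1=j-1$, and let $i_{s+1}$ be the largest positive index with $r_{i_{s+1}}\le r_{i_s}/2$, as long as one exists. Group $s$ consists of the indices $1\le i\le i_s$ with $r_i>r_{i_s}/2$. Telescoping gives

$$
\sum_{i\text{ in group }s}E_{ji}\le\frac{r_{i_s}^2-2\langle x_j,x_{i_s}\rangle}{r_jr_{i_s}}\le2^{1-s}+2|\langle u_j,u_{i_s}\rangle|.
$$

Lemma 4.1 gives $\sum_s\langle u_j,u_{i_s}\rangle^2\le4$. Therefore

$$
\sum_{i<j}E_{ji}^2\le\big(\sqrt{4/3}+4\big)^2\le27.
$$

Let $v_i$ be the unit vector along $x_i-x_{i-1}$. For $i\le j-2$,

$$
2\langle x_j-x_{j-1},x_i-x_{i-1}\rangle=e_{j-1,i}-e_{ji},
$$

so $|\langle v_j,v_i\rangle|\le\max\{E_{ji},E_{j-1,i}\}$. The Gram matrix of $v_1,\dots,v_\ell$ thus has trace $\ell$ and squared Frobenius norm at most $3\ell+2\cdot54\ell=111\ell$. Its rank is at least the squared trace divided by the squared Frobenius norm, which is at least $\ell/111$. ∎

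**Proof of part 2.** Let $B_i=\{x_{iH},\dots,x_{iH+H-1}\}$ for $0\le i\le L$, where $L=\lfloor(\ell+1)/H\rfloor-1$. We may assume $L\ge1$.

Let $i\ge1$ and $g\notin B_i$. Apply (1) to the point of $B_i$ nearest to $g$. Its improvement must lie in $B_{i-1}$, so

$$
\operatorname{dist}(g,B_{i-1})<\operatorname{dist}(g,B_i).\tag{5}
$$

Let $\delta_j=\operatorname{dist}(B_{j-1},B_j)>0$, attained at $g_j\in B_j$. For $i<j$, (5) gives

$$
\delta_{i+1}\le\operatorname{dist}(B_i,B_j)\le\operatorname{dist}(g_j,B_i)\le\delta_j.\tag{6}
$$

In particular, $\delta_j$ is nondecreasing.

*There are few scales.* We claim that a subsequence along which $\delta_j$ at least doubles at every step has at most $13dH$ terms.

Otherwise, at least $12d+2$ of the corresponding points $g_j$ share a nearest point in $B_0$. Place that point at the origin. Relabel these $g_j$ in order as $y_1,y_2,\dots$, with scales $\Delta_1,\Delta_2,\dots$.

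For $i<j$, (5) gives $\|y_j-y_i\|\ge\|y_j\|$, so $\langle y_i,y_j\rangle\le\|y_i\|^2/2$. By (6),

$$
\|y_i\|\le\Delta_i\le\|y_i\|+\|y_{i+1}\|.
$$

For $i=1,4,\dots,12d+1$, select the longer of $y_i$ and $y_{i+1}$. Its norm lies in $[\Delta_i/2,\Delta_{i+1}]$. The $4d+1$ selected norms therefore double at each step, contradicting Lemma 4.1.

*Many blocks have almost the same scale.* By the claim, $\{1,\dots,L\}$ splits greedily into at most $13dH$ intervals on which $\delta_j$ varies by a factor below $2$. For any integer $N\ge1$, each splits into at most $3N$ intervals on which $\delta_j^2$ varies by a factor at most $1+1/N$.

If $L\ge39dHN^2$, one such interval contains $N$ consecutive indices. Keep their blocks, and rescale so that their smallest $\delta_j$ is $1$. By (6), different blocks are at distance at least $1$. Also, $g_j$ is within squared distance $1+1/N$ of each earlier block and of itself. This gives at least $N^2$ such ordered pairs among $(NH)^2$.

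Choose the least power of two $k\ge k_0$ with $\exp(-c_0k/\log^2k)<H^{-2}$, and take $N=(20d)^{4k}$. Theorem 5 forces $L<39dHN^2$, so $\ell\le41dH^2N^2$. Since

$$
k=O\big(\log(2H)(\log\log(16H))^2\big),
$$

the result follows. ∎

### A.4 Proof of Theorem 5

We first show that a distribution with light one-dimensional tails and bounded high moments of inner products has smaller intermediate moments. We then divide the point set into cells with these properties. Throughout, $k$ is a sufficiently large power of two.

For a finitely supported probability measure $\rho$ on $\mathbb R^d$, let $X=\langle z,z'\rangle$ for independent $z,z'\sim\rho$. Write $T_s=\mathbb E z^{\otimes s}$. Tensor norms are Frobenius norms, so

$$
\mathbb EX^s=\|T_s\|^2.\tag{7}
$$

For even $s$, Cauchy–Schwarz shows that an $s$th-moment bound valid for two measures separately also holds for inner products between them.

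**Lemma 5.1 (Moment decay).** *Suppose a finitely supported probability measure $\rho_0$ satisfies:*

- (i) *$\Pr_{\rho_0}(\langle z,v\rangle^2\ge1/10)\le2e^{-k/10}$ for every unit vector $v$;*
- (ii) *$\mathbb E_{\rho\otimes\rho}X^{2k}\le4$ for every probability measure $\rho\le e^k\rho_0$.*

*Then $\|X\|_m\le e^{-a}$ under $\rho_0\otimes\rho_0$, where $m=2^{-34}k$ and $a=1/(400\log_2^2k)$.*

*Proof.* Let $\operatorname{Sym}$ average a tensor over permutations of its positions. For even $m$ and a positive integer $j$, the quantity $\langle T_m,z^{\otimes m}\rangle=\mathbb E_{z'}\langle z,z'\rangle^m$ is nonnegative. Jensen's inequality and the symmetry of $T_{mj}$ give

$$
(\mathbb EX^m)^j\le\langle T_{mj},T_m^{\otimes j}\rangle\le\|T_{mj}\|\,\|\operatorname{Sym}T_m^{\otimes j}\|.\tag{8}
$$

Let $\mathcal P(s,a)$ be the statement that $\|X\|_s\le e^{-a}$ for every probability measure $\rho\le e^{3ak}\rho_0$.

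*Step 1: $\mathcal P(2,1/100)$ holds.* Fix $\rho\le e^{0.03k}\rho_0$. By (ii), both $\sigma^2:=\mathbb EX^2=\operatorname{tr}T_2^2$ and $\mathbb EX^4$ are at most $1.01$. For a unit vector $v$, we have $\mathbb E\langle z,v\rangle^4\le\|T_4\|\le2$. Hence (i) gives

$$
\mathbb E\langle z,v\rangle^2\le0.1+(4e^{-0.07k})^{1/2}\le0.2.
$$

Thus $\operatorname{tr}T_2^4\le0.04\sigma^2$. Counting the three pairings of four positions gives

$$
\|\operatorname{Sym}T_2^{\otimes2}\|^2=(\sigma^4+2\operatorname{tr}T_2^4)/3.
$$

Equation (8) with $m=j=2$ now yields $\sigma^8<1/2$. In particular, $\sigma\le e^{-1/100}$.

*Step 2: raising the moment.* We prove that

$$
\mathcal P(s,a)\Longrightarrow\mathcal P(m,a/4)\tag{9}
$$

whenever $s,m\in[2,k]$ are powers of two, $m^2\le2^{-33}sk$, and $k^{-1/2}\le a\le1/100$.

Fix $\rho\le e^{3ak/4}\rho_0$ and put $j=k/m$. Divide $k$ tensor positions into $j$ groups of size $m$. For a uniform permutation of the positions, let $\nu_{uv}$ count those sent from group $u$ to group $v$. Expanding the tensor inner product gives

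$$
\|\operatorname{Sym}T_m^{\otimes j}\|^2\le\mathbb E_\nu I(\nu),\qquad I(\nu)=\mathbb E\prod_{u,v}|\langle z_u,z'_v\rangle|^{\nu_{uv}},
$$

where all $2j$ vectors are independent with law $\rho$. By Hölder's inequality and (ii), $I(\nu)\le4$ for every table with total at most $2k$.

Call an entry *light* if $1\le\nu_{uv}\le s$. Let $\nu^-$ be obtained by setting a light entry to zero. We claim that

$$
I(\nu)\le e^{-a\nu_{uv}}I(\nu^-)+3e^{-ak}.\tag{10}
$$

Condition on all vectors except $z_u,z'_v$. The product has the form

$$
A\,\varphi(z_u)\,\psi(z'_v)\,|\langle z_u,z'_v\rangle|^{\nu_{uv}},
$$

with nonnegative factors. We may assume that $\varphi$ and $\psi$ have positive means, since otherwise the product vanishes.

The event that $\varphi$ or $\psi$ exceeds $e^{2ak}$ times its mean has probability at most $2e^{-2ak}$. By Cauchy–Schwarz and $I(2\nu)\le4$, it contributes at most $3e^{-ak}$ after removing the conditioning.

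Off this event, the truncated measure $\varphi\rho/\mathbb E\varphi$ has mass at most one and is bounded by $e^{2ak}\rho$. It therefore lies below a probability measure with the same bound, and that measure is at most $e^{3ak}\rho_0$. The same holds for $\psi$. Applying $\mathcal P(s,a)$ to these two measures bounds the conditional contribution by $A\,\mathbb E\varphi\,\mathbb E\psi\,e^{-a\nu_{uv}}$. Averaging proves (10).

If the light entries sum to at least $3k/4$, deleting them one at a time gives

$$
I(\nu)\le4e^{-3ak/4}+3ke^{-ak}.
$$

It remains to bound the probability of the other tables. Reveal the permutation in order. Call a position in group $u$ *excess* if its destination group has already received at least $s/2$ positions from $u$. More than half the positions in an entry above $s$ are excess. A remaining table thus has more than $k/8$ excess positions.

Given the earlier choices, an excess position has at most $2m^2/s$ possible images. There are at most $2^k$ sets of excess positions, and $k!\ge(k/e)^k$. The required probability is therefore at most

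$$
(2e)^k\left(\frac{2m^2}{sk}\right)^{k/8}\le(e/8)^k\le e^{-k}.
$$

Since $ak\ge\sqrt k$ and $k$ is large,

$$
\|\operatorname{Sym}T_m^{\otimes j}\|^2\le4e^{-3ak/4}+3ke^{-ak}+4e^{-k}\le5e^{-3ak/4}.
$$

As $\|T_k\|\le2$, (8) yields $\|X\|_m^k\le2\sqrt5\,e^{-3ak/8}\le e^{-ak/4}$. This proves (9).

*Step 3: iteration.* Write $s=2^{-33-D}k$. Implication (9) lets us replace $D$ by $\lceil D/2\rceil$ while dividing $a$ by four. Starting from $s=2$, we reach $D=1$ in at most $\lceil\log_2\log_2k\rceil$ steps. Throughout, $a\ge1/(400\log_2^2k)\ge k^{-1/2}$. ∎

**Proof of Theorem 5.** Let $\mu$ be the uniform measure on the point set. Call a pair *near* if its squared distance is at most $1+1/N$, and let $p$ be the probability of a near pair. Taking $c_0\le1$, we may assume $p\ge e^{-k}$. Define

$$
\mathcal B(o,\beta)=\{x:\|x-o\|^2\le1/2+\beta\},\qquad\beta_0=\frac1{8d}.
$$

Points of $\mathcal B(o,\beta)$ from different blocks satisfy

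$$
\langle x-o,y-o\rangle\le\beta.\tag{11}
$$

*Step 1: small balls have little mass.* Suppose $\beta\le\beta_0$, and choose $M$ points of the ball from distinct blocks. Their Gram matrix about $o$ has operator norm at most $1+2M\beta_0$, by (11) and Lemma 4.1. Summing their pairwise squared distances shows that its trace is at least $(M-1)/2$. Hence

$$
(M-1)/2\le d+M/4.
$$

Thus $M\le6d$, and the ball has mass at most $6d/N$.

*Step 2: extracting cells.* Let $U$ be the set of unassigned points, initially the whole set. Repeat the following while near pairs meeting $U$ have probability at least $p/2$.

Choose $o$ and $\beta\ge\beta_0/2$ maximizing

$$
\mu\big(U\cap\mathcal B(o,\beta)\big)/\beta^k.
$$

A maximizer exists because $U$ has finitely many subsets, each with a smallest enclosing ball. Remove $U\cap\mathcal B(o,\beta)$ from $U$ and call it a *cell*.

By averaging over near pairs, some ball $\mathcal B(y,1)$ contains mass at least $p/4$ of $U$. The cell therefore has mass at least

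$$
(p/4)(\beta_0/2)^k\ge\tfrac14(16ed)^{-k}>6d/N.\tag{12}
$$

Step 1 implies $\beta>\beta_0$.

Let $\rho_0$ be the law of $z=(x-o)/\sqrt\beta$ for $x$ uniform in the cell. For $0<t\le1/2$, maximality shows that every ball with parameter $(1-t)\beta$ contains at most a fraction $(1-t)^k$ of the cell. Taking its center to be $o$ or $o+\sqrt{t\beta}\,v$, for a unit vector $v$, gives

$$
\Pr\big(\|x-o\|^2\le1/2+(1-t)\beta\big)\le e^{-kt},\qquad\Pr\big(\langle z,v\rangle\ge\sqrt t\big)\le e^{-kt}.\tag{13}
$$

This proves hypothesis (i) of Lemma 5.1.

For (ii), let $\rho\le e^k\rho_0$. By (12), each block has $\rho$-mass at most

$$
4(16e^2d)^k/N\le(5d)^{-(2k+1)}.
$$

By (11), $X\le1$ for points in different blocks. In all cases, $X\le1+1/(2\beta)\le5d$. Thus $\mathbb EX_+^{2k+1}\le2$. By (7), the odd moment $\mathbb EX^{2k+1}$ is nonnegative, so $\mathbb E|X|^{2k+1}\le4$. This gives (ii), and Lemma 5.1 applies to every cell.

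*Step 3: comparing cells.* When extraction stops, near pairs with both endpoints in cells have probability at least $p/2$. Some two cells, possibly equal, therefore have conditional near-pair probability at least $p/2$.

Draw independent uniform points $x=o+w$ and $y=o'+w'$ from these cells, whose parameters are $\beta,\beta'$. Take $a,m$ from Lemma 5.1, and put $t=a/16$ and $\Delta=o-o'$. Apply (13) to the two radii and to the two projections along $\Delta$. Except with probability $4e^{-kt}$,

$$
\begin{aligned}
\|x-y\|^2
&\ge\|\Delta\|^2-2\|\Delta\|\sqrt t\,(\sqrt\beta+\sqrt{\beta'})+1+(1-t)(\beta+\beta')-2\langle w,w'\rangle\\
&\ge1+(1-3t)(\beta+\beta')-2\langle w,w'\rangle.
\end{aligned}
$$

Since $1/N\le t\beta_0$, a near pair outside the exceptional event satisfies

$$
\frac{\langle w,w'\rangle}{\sqrt{\beta\beta'}}\ge1-4t\ge e^{-a/2}.
$$

The $m$th moment of the left side is at most $e^{-am}$, by Lemma 5.1 and Cauchy–Schwarz. Markov's inequality gives

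$$
p/2\le4e^{-ka/16}+e^{-am/2}.
$$

Substituting $m=2^{-34}k$ and $a=1/(400\log_2^2k)$ proves the theorem. ∎

### A.5 Proof of Theorem 6

By Theorem 1(e), there are $\zeta_x\in\mathbb R^3$ for which the similarity $s(x,g)=\zeta_x^\top J\zeta_g$ plans at horizon $H^\star$. Here $s$ is minus the hyperbolic cosine of the distance. For each start and goal, fix a route of successive improving moves. These routes do not repeat states.

We use the Reed–Solomon construction of Karthik & Manurangsi (2019). Choose a prime $q$ between $\lceil n^{2/t}\rceil$ and $2\lceil n^{2/t}\rceil$. Then $q>t$ and $q^t\ge n^2$. Independently assign each state a polynomial

$$
\phi_x(\xi)=b_x\xi^t+\sum_{i<t}a_{x,i}\xi^i,
$$

with $b_x$ uniform in $\{0,1\}$ and the other coefficients uniform in $\mathbb F_q$. Two states receive the same polynomial with total probability below $1/4$.

Let $u_x\in\mathbb R^{q^2}$ be the indicator of the graph of $\phi_x$. For distinct polynomials, $\langle u_x,u_g\rangle\le t$, and equality requires $b_x\ne b_g$. Call $x$ a *contact* of $g$ if $b_x\ne b_g$ and equality holds. Given $\phi_g$, contacts occur independently over $x\ne g$, each with probability

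$$
\tfrac12\binom qt q^{-t}\ge\tfrac12t^{-t}.
$$

Let $\kappa=\lceil6t^t\log n\rceil$. If a route needs more than $\kappa$ moves, the probability that none of its next $\kappa$ states is a contact of the goal is at most $n^{-3}$. A union bound over all routes gives failure probability below $1/2$. We can therefore fix distinct polynomials such that every route reaches its goal or a contact within $\kappa$ moves, not counting its starting state.

Set $w_x=\zeta_x$ if $b_x=0$, and $w_x=J\zeta_x$ if $b_x=1$. Append two coordinates to equalize the norms of all $w_x$, using the first only when $b_x=0$ and the second only when $b_x=1$. Then $\langle w_x,w_g\rangle=s(x,g)$ whenever $b_x\ne b_g$.

The vectors $F_x=(u_x,\sqrt\varepsilon\,w_x)$ are distinct and have a common norm. Their dimension is $q^2+5\le16n^{4/t}+5$. For $x\ne g$,

$$
\langle F_x,F_g\rangle=t+\varepsilon s(x,g)
$$

if $x$ is a contact of $g$. Otherwise the inner product is at most $t-1+O(\varepsilon)$.

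For small $\varepsilon>0$, every contact is more similar to $g$ than every non-contact other than $g$, and contacts are ordered by $s$. The goal or contact found along the route thus strictly improves on the starting state. It is reachable within $\kappa H^\star$ steps. Normalizing the vectors $F_x$ gives the required encoder. ∎
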